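# Fix the Population Before You Look: The Sample Complexity of Separating Intrinsic from Spurious Fairness Tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint can cost accuracy under one set of group proportions and be free under another. We determine how much data it takes to tell such a tradeoff from an intrinsic one. The setting is convex Lipschitz learning with $K$ groups, in any dimension and without strong convexity. For a population fixed in advance, $O(\log K/\varepsilon^2)$ samples per group measure the price of fairness to accuracy $\varepsilon$. We prove three results. (i) Measuring the price for all populations, estimating the Pareto frontier of group risks, and learning a near-optimal model for every population each take

$$
\Theta\!\left(\frac{\sqrt K}{\varepsilon^{2}}\right)\ \text{ if } K\le\varepsilon^{-2},
\qquad
\Theta\!\left(\frac{\log(eK\varepsilon^2)}{\varepsilon^{3}}\right)\ \text{ if } K\ge\varepsilon^{-2}
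$$

samples per group. (ii) As many are needed merely to decide whether some population makes fairness free, even when all groups but one are known exactly. (iii) Ridge-regularized weighted ERM can be polynomially suboptimal under every choice of penalty and shrinkage, whereas resampled one-pass SGD attains the optimal rate. Our bounds match up to constants for smooth losses. For nonsmooth losses they match up to an additive error $(\log n)^2/\sqrt n$, where $n$ is the group size.

## 1. Introduction

Asiaee and Aryan (2026) observe that a measured conflict between fairness and accuracy may reflect the group proportions in the data rather than the fairness constraint. They propose to correct the proportions first, by shrinkage reweighting, and to measure the price of fairness afterwards. Their analysis uses algorithmic stability. It is therefore dimension-free, but it covers one mixture chosen before the data are seen.

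Suppose a lender reports that demographic parity makes its model less accurate. An auditor replies that the loss is due to the lender's mix of applicants across many intersectional groups, and would vanish under another mix. Their dispute concerns every mixture, and the auditor will use the data to choose which one to exhibit. This leads to our question:

> *How many samples does it take to establish that a fairness–utility tradeoff survives every correction of the population?*

**Why this matters for fair ML research.** Weights chosen from data are common: they come from cross-validation, from the multipliers of a fairness method, and from inspecting an estimated frontier. Under uniform convergence this choice is almost free. We show that in the dimension-free convex model it has a polynomial cost for every algorithm, and we determine that cost.

**Contributions.**

1. **The minimax rate for all populations at once** (Theorem 4.4). With $n$ samples per group, the rate is $K^{1/4}/\sqrt n$ up to $K=n^{2/3}$. Beyond that it is $n^{-1/3}$ times an explicit logarithmic factor. It is the same for estimating optimal risks and for attaining them.
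2. **The cost of deconfounding** (Corollary 5.1 and Theorem 5.2). The same rate governs a single number, the smallest price of fairness over all populations. Weighted training losses estimate it optimally.
3. **A limit of shrinkage reweighting** (Proposition 6.1). Even with oracle tuning, regularized weighted ERM can have error $n^{-1/4}$ where $(\log n/n)^{1/3}$ is attainable.

Complete proofs are in Appendix A.

**Distinction from existing uniform guarantees.** Known tools give two upper bounds per group. Uniform convergence gives $\tilde O(d/\varepsilon^2)$ in dimension $d$, and a union bound over a net of mixtures gives $\tilde O(K/\varepsilon^2)$. We replace $K$ by $\sqrt K$, show that the polynomial growth in $K$ stops at $K=\varepsilon^{-2}$, and prove that both statements are tight. The main device is to chain lower bounds on the loss, instead of chaining models.

## 2. Related Work

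**Fairness under subpopulation shift.** Maity et al. (2021) characterize when enforcing fairness helps on a shifted target. Holstege et al. (2025) and Asiaee and Aryan (2026) optimize weights for a given target. Liu and Molinari (2024) and Fallah et al. (2025) obtain root-$n$ guarantees for two-group fairness–accuracy frontiers. The effect we study appears as the number of groups grows.

**Learning for many mixtures.** Cortes et al. (2020), Súkeník and Lampert (2022) and Wegel et al. (2025) give guarantees for all scalarizations in terms of the complexity of the model class. Mansour et al. (2021) and Wegel et al. (2026) select a model for an unknown target from $n$ target samples. That is a different problem, and its rate is $\sqrt{K/n}$ up to logarithms. Haghtalab et al. (2022) learn the single worst-group-optimal model from $\tilde O(K/\varepsilon^2)$ samples in total.

**Stochastic convex optimization.** Convex Lipschitz problems are learnable without uniform convergence (Shalev-Shwartz et al., 2010), which can require $d/\varepsilon^2$ samples (Feldman, 2016). Our lower bounds adapt Feldman's random hinges on well-separated directions. Closest to our upper bound is the work of Carmon et al. (2023). For one distribution, they subtract a tangent plane from the loss and use the nonnegativity of the remainder to show that $\tilde O(d/\varepsilon+1/\varepsilon^2)$ samples suffice for ERM. We apply that idea at every scale of a hierarchy indexed by mixtures, and we never cover the parameter space.

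**Other borrowed tools.** Averages of tangent planes are the accuracy certificates of Nemirovski et al. (2010) and Lan et al. (2012). We sparsify them by Maurey's sampling method (Pisier, 1981) and sum over scales as in Dudley (1967). Our analysis of SGD uses the blocking argument of Hoeffding (1963) and a without-replacement comparison like that of Shamir (2016).

## 3. Problem Setup

### 3.1 Learning Problem and Distributions

We write $Ph$ for the mean of $h$ under $P$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 3.1 (Subpopulation shift).** There are $K\ge2$ groups with distributions $P_1,\dots,P_K$. A *population* is a vector $\pi$ in the probability simplex, and $P_\pi=\sum_g\pi_gP_g$. The data $S$ consist of independent i.i.d. samples of sizes $n_g\ge n\ge2$ from the groups.

**Assumption 3.2 (Regularity).** The model class $\mathcal F$ is a compact convex subset of the unit ball of $\mathbb R^d$ and contains $0$. Each loss $\ell(\cdot,z)$ is convex and 1-Lipschitz on $\mathbb R^d$, with $|\ell(0,z)|\le1$. We fix a measurable subgradient $\nabla\ell$.

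The dimension is unrestricted. We call the loss *$\beta$-smooth* if every $\nabla\ell(\cdot,z)$ is $\beta$-Lipschitz. Smoothness is assumed only where stated.

### 3.2 Weighted ERM

Let $\hat P_g$ be the empirical distribution of group $g$, and let $\hat P_\pi=\sum_g\pi_g\hat P_g$. Define

$$
R_\pi(f)=P_\pi\ell(f),\qquad \hat R_\pi(f)=\hat P_\pi\ell(f),\qquad
V(\pi)=\min_{\mathcal F}R_\pi,\qquad \hat V(\pi)=\min_{\mathcal F}\hat R_\pi .
$$

Thus $\hat V(\pi)$ is the training loss of importance-weighted ERM.

The function $V$ encodes the Pareto frontier. The set of vectors lying coordinatewise above some achievable vector of group risks is closed and convex. By separation, its $\ell_\infty$ Hausdorff distance from its empirical counterpart equals $\sup_\pi|\hat V(\pi)-V(\pi)|$.

### 3.3 Fairness Constraints and the Intrinsic Price

Model $f$ accepts individual $z$ with probability $(1+\langle f,\phi(z)\rangle)/2$, where $\|\phi(z)\|\le1$. Its demographic parity violation is

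$$
\mathrm{DP}(f)=\tfrac12\max_{g,g'}\,|\langle f,P_g\phi-P_{g'}\phi\rangle| .
$$

This is convex in $f$, like the covariance constraint of Zafar et al. (2017), and it does not depend on $\pi$. For a tolerance $\tau>0$, let $\mathcal F_\tau=\{f\in\mathcal F:\mathrm{DP}(f)\le\tau\}$. Our sample complexity statements treat $\tau$ and $\beta$ as constants.

**Definition 3.3.** The *price of fairness* under $\pi$ and the *intrinsic price* are

$$
\Delta(\pi)=\min_{\mathcal F_\tau}R_\pi-V(\pi),\qquad \Delta_{\mathrm{int}}=\min_\pi\Delta(\pi).
$$

The intrinsic price is the part of the tradeoff that no change of proportions removes. We define $\hat\Delta(\pi)$ and $\hat\Delta_{\mathrm{int}}$ by replacing each $P_g$ with $\hat P_g$, in both the risk and the constraint.

## 4. Theory: Correcting to All Populations at Once

We first show that few certificates cover all populations, then chain them, and then state the minimax theorem. The rate is

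$$
\rho=\rho(K,n)=
\begin{cases}
K^{1/4}/\sqrt n, & K\le n^{2/3},\\[3pt]
\min\Big\{1,\ \big(\log(eKn^{-2/3})/n\big)^{1/3}\Big\}, & K>n^{2/3}.
\end{cases}
$$

In upper bounds we write $\bar\rho=\rho+(\log n)^2/\sqrt n$. **For $\beta$-smooth losses, every upper bound also holds with $\bar\rho=\sqrt{1+\beta}\,\rho$.** Without smoothness, $\bar\rho\le C\rho$ whenever $K\ge(\log n)^8$.

Throughout, $J\ge0$ is the integer with $2^J\le1/\rho<2^{J+1}$.

### 4.1 Few Certificates Cover All Populations

A *certificate* is a pair $(u,A)$, where $u\in\mathcal F$ and $A(f,z)$ is a finite average of tangent planes $\ell(v,z)+\langle\nabla\ell(v,z),f-v\rangle$ at fixed points $v\in\mathcal F$. The function $A(\cdot,z)$ is affine, has slope of norm at most 1, and lies below $\ell(\cdot,z)$ on $\mathbb R^d$. On $\mathcal F$ we have $|A|\le4$ and $0\le\ell-A\le4$.

The *gap* of the certificate under $\pi$ is $R_\pi(u)-\min_{f\in\mathcal F}P_\pi A(f)$. A gap of at most $s$ implies

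$$
R_\pi(u)\le V(\pi)+s,\qquad P_\pi A(f)\ge V(\pi)-s\quad\text{for all }f\in\mathcal F. \tag{1}
$$

**Lemma 4.1 (Sparse certificates).** For each integer $m\ge1$ there is a family $\mathcal C_m$ of at most $\binom{K+m}{m}$ certificates, independent of the data, such that every $\pi$ has a member with gap at most $2/\sqrt m$.

*Proof sketch.* Run gradient descent on the true risks of $m$ groups drawn from $\pi$, and average its tangent planes. After averaging over orderings, the result depends only on the multiset of groups. See Appendix A.1. ∎

### 4.2 Finer Certificates Have Smaller Variance

**Lemma 4.2 (Chaining of certificates).** There are data-independent functions $M^\pi(f,z)\le\ell(f,z)$ such that

$$
P_\pi M^\pi(f)\ge V(\pi)-4\rho\quad\text{for all }\pi\text{ and }f\in\mathcal F. \tag{2}
$$

Moreover, for $t\ge1$, with probability at least $1-e^{-t}$, all $\pi$ and $f\in\mathcal F$ satisfy

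$$
P_\pi M^\pi(f)-V(\pi)\le2\big[\hat P_\pi M^\pi(f)-V(\pi)\big]+Ct\bar\rho, \tag{3}
$$

$$
\hat V(\pi)\le V(\pi)+Ct\bar\rho. \tag{4}
$$

*Proof sketch.* Take running maxima of certificates with $m=1,4,16,\dots$. The increments are nonnegative, so their means control their variances. Near the optimum, level $m$ has variance about $m^{-1/2}$ and entropy about $\log\binom{K+m}{m}$. The product peaks at $m\approx K$, where it is about $\sqrt K$. Summation by parts handles models far from the optimum. See Appendix A.2. ∎

**Remark 4.3 (One population is easy).** For a fixed $\pi$, take a single certificate with gap at most $1/n$. Then $\min_f\hat P_\pi A(f)\le\hat V(\pi)\le\hat R_\pi(u)$. Both sides involve only empirical means of bounded vectors, so $\mathbb E|\hat V(\pi)-V(\pi)|\le C/\sqrt n$ for every $K$.

### 4.3 Main Theorem: The Minimax Rate

Let $\hat f_\pi$ be the averaged output of resampled SGD (Algorithm 1 in Section 6).

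**Theorem 4.4 (Simultaneous population correction).**

**(a)** Under Assumptions 3.1 and 3.2, for $t\ge1$, with probability at least $1-2e^{-t}$,

$$
\sup_\pi|\hat V(\pi)-V(\pi)|\le Ct\bar\rho
\qquad\text{and}\qquad
\sup_\pi\big[R_\pi(\hat f_\pi)-V(\pi)\big]\le Ct\bar\rho .
$$

In particular, both suprema have expectation at most $C\bar\rho$.

**(b)** For all $K,n\ge2$ there is a family of instances with a common $C$-smooth loss, $d=K$ and $n_1=n$ on which every estimator of $V$, and every learner $\pi\mapsto f_\pi$, has worst-case expected supremum at least $c\rho$. This holds even if $P_2,\dots,P_K$ are known.

*Proof sketch.* The first upper bound follows from Lemma 4.2. For the second, split the loss into $M^\pi$ and a nonnegative remainder. Shuffling controls the first part and an exponential supermartingale controls the second. The lower bound uses the instances of Theorem 5.2. See Appendices A.3 and A.5. ∎

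Solving $\rho(K,n)=\varepsilon$ gives the sample complexities in the abstract.

## 5. Fairness–Utility Deconfounding

### 5.1 Training Losses Measure the Intrinsic Price

**Corollary 5.1 (All prices at once).** Under Assumptions 3.1 and 3.2,

$$
\mathbb E|\hat\Delta_{\mathrm{int}}-\Delta_{\mathrm{int}}|\le
\mathbb E\sup_\pi|\hat\Delta(\pi)-\Delta(\pi)|\le C(\bar\rho+\rho/\tau).
$$

For each fixed $\pi$, we have $\mathbb E|\hat\Delta(\pi)-\Delta(\pi)|\le C(1+1/\tau)\sqrt{\log K/n}$.

The proof is in Appendix A.4. The corollary holds even when the empirical minimizers overfit, because it uses only their objective values.

### 5.2 No Protocol Does Better

Estimating one number might seem easier than estimating a frontier. Here even a yes-or-no decision is as hard.

**Theorem 5.2 (Intrinsic or spurious?).** Let $K,n\ge2$ and $0<\tau\le1/6$. There are a number $\varepsilon\ge c\rho(K,n)$, a null instance, and finitely many alternatives such that:

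1. under the null, $\Delta(\pi)\ge\varepsilon$ for every $\pi$;
2. under each alternative, $\Delta(\pi)=0$ for some $\pi$;
3. for every test using $n$ samples from group 1, the type I error and the worst-case type II error sum to at least $3/4$.

The instances satisfy Assumption 3.2 with $d=K$ and a $C$-smooth loss. They differ only in $P_1$.

*Proof sketch.* Mixtures of $m$ known groups can push the model in any of $\exp(cm\log(eK/m))$ separated directions, with force about $m^{-1/2}$. In each direction group 1 has a loss event of probability about $m^{-1/2}$. Slightly raising one of these probabilities makes the fair model optimal for the corresponding mixture. A test must detect this change without knowing its direction. See Appendix A.5. ∎

**Remark 5.3 (Adaptive collection does not help).** If the analyst may choose sequentially which group to sample, the total number of samples needed is still of order $K$ times the per-group bound. For $K\le\varepsilon^{-2}$ this is $K^{3/2}/\varepsilon^2$. The proof is at the end of Appendix A.5.

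### 5.3 The Evaluation Protocol

> **Protocol:** Estimate the price by the difference between constrained and unconstrained weighted training losses. Use an error allowance of order $\sqrt{\log K/n}$ if the population was fixed in advance, and of order $\bar\rho$ otherwise.

The second allowance covers every way of selecting the population from the data.

## 6. Practical Implementation

### 6.1 Resampled Training Algorithm

**Algorithm 1 (Resampled one-pass SGD).** The inputs are the data and a population $\pi$.

1. Set $T=4^J$ and $f_1=0$.
2. For $i=1,\dots,T$:
   - draw a group $g_i\sim\pi$ independently of the past;
   - draw $z_i$ uniformly from the unused data points of that group;
   - set $f_{i+1}=\mathrm{Proj}_{\mathcal F}\big(f_i-\nabla\ell(f_i,z_i)/\sqrt T\big)$.
3. Return $\tilde f_\pi=\frac1T\sum_{i\le T}f_i$.

No group runs out of data, because $T\le\rho^{-2}\le\max\{n/\sqrt2,\,n^{2/3}\}\le4n/5$.

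The model in Theorem 4.4 is the average over runs, $\hat f_\pi=\mathbb E[\tilde f_\pi\mid S]$. We prove the stronger bound on $\sup_\pi\mathbb E[R_\pi(\tilde f_\pi)-V(\pi)\mid S]$. So one fresh run suffices in expectation, however $\pi$ was chosen from the data.

### 6.2 Shrinkage Reweighting Can Miss the Optimal Rate

With a ridge penalty, the multi-group estimator of Asiaee and Aryan (2026) is

$$
\hat f_{\pi,\mu,\gamma}=\arg\min_{f\in\mathcal F}\Big\{\hat R_{(1-\gamma)\pi+\gamma\pi^{\mathrm{tr}}}(f)+\frac\mu2\|f\|^2\Big\},
$$

where $\pi^{\mathrm{tr}}$ is the vector of training proportions.

**Proposition 6.1.** For $n\ge64$ there is an instance with a nonsmooth loss and $K=32n+1$ groups of size $n$ such that, with probability at least $1-1/e$,

$$
\sup_\pi\ \inf_{\mu>0,\ \gamma\in[0,1]}\big[R_\pi(\hat f_{\pi,\mu,\gamma})-V(\pi)\big]\ge c\,n^{-1/4}.
$$

On this instance Algorithm 1 has error $O((\log n/n)^{1/3})$ for all populations simultaneously. The proof is in Appendix A.6.

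## 7. Discussion and Limitations

**When does the extra cost appear?** It needs many groups and a loss without dimension-free uniform convergence. For Lipschitz functions of a single linear score, uniform convergence gives the rate $\sqrt{\log K/n}$. Our hard losses involve many linear scores, as losses in structured prediction do. They are worst-case constructions, and we report no experiments.

**Limitations.** We assume observed group labels, unchanged within-group distributions and a convex parity constraint. Parity for hard threshold classifiers is nonconvex and is not covered. We have not optimized the dependence on $\tau$. For nonsmooth losses with $K<(\log n)^8$, our bounds differ by a factor of at most $C(\log n)^2$.

## 8. Conclusion

Showing that fairness has a price in one population takes $O(\log K/\varepsilon^2)$ samples per group. Showing that it has a price in every population costs a further factor of $\min\{\sqrt K,1/\varepsilon\}$, up to logarithms. At that sample size one can also estimate the entire frontier and learn a near-optimal model for every population.

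## Impact Statement

These bounds apply to both sides of an audit. With too little data, a claim that a tradeoff is unavoidable and a claim that it is an artifact can be equally unsupported. Whether a price is worth paying is a separate question.

## Appendix A. Proofs of Main Results

We use four standard facts.

**(F1)** (Zinkevich, 2003.) Let $v_1=0$ and $v_{i+1}=\mathrm{Proj}_{\mathcal F}(v_i-G_i/\sqrt m)$, with $\|G_i\|\le1$. Then $\sum_{i\le m}\langle G_i,v_i-f\rangle\le\sqrt m$ for all $f\in\mathcal F$.

**(F2)** (Talagrand's inequality; Bousquet, 2002.) Consider $N$ i.i.d. points and a separable class of functions bounded by $b$, with variances at most $v$. Let $Z=\sup_h|\hat Ph-Ph|$. With probability at least $1-e^{-t}$,
$$Z\le C\big(\mathbb EZ+\sqrt{vt/N}+bt/N\big).$$
By symmetrization, $\mathbb EZ$ is at most twice the Rademacher complexity $\mathbb E\sup_h|N^{-1}\sum_i\sigma_ih(z_i)|$.

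**(F3)** Let $M$ be the maximum of $\kappa$ certificate functions $A$. For any $z_1,\dots,z_N$,
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_iM(f,z_i)\le\frac\kappa{\sqrt N}.$$
For $\kappa=1$ this is Cauchy–Schwarz, and the left side is subadditive under maxima (Mohri et al., 2018, Lemma 9.1). Centering at $f=0$ gives the bound $(2\kappa+4)/\sqrt N$ with absolute values.

**(F4)** (Hoeffding, 1963, Theorem 4; for vectors, Gross and Nesme, 2010.) A convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement.

All errors are bounded by a constant, so in the upper bounds we may assume $\rho<1$.

### A.1 Proof of Lemma 4.1 (Sparse Certificates)

Given groups $g_1,\dots,g_m$, run the recursion in (F1) with $G_i=P_{g_i}\nabla\ell(v_i)$. Let $u$ be the average of $v_1,\dots,v_m$, and let $A$ be the average of the tangent planes at these points.

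Fix $\pi$ and put $\bar G_i=P_\pi\nabla\ell(v_i)$. By convexity of $R_\pi$ and (F1), the gap is at most

$$
\max_{f\in\mathcal F}\frac1m\sum_i\langle\bar G_i,v_i-f\rangle
\le\frac1{\sqrt m}+\frac1m\sum_i\langle\bar G_i-G_i,v_i\rangle+\Big\|\frac1m\sum_i(\bar G_i-G_i)\Big\|.
$$

Draw the $g_i$ independently from $\pi$. The vectors $\bar G_i-G_i$ are then martingale differences with second moment at most 1. The middle term has mean zero and the last has mean at most $1/\sqrt m$. So the expected gap is at most $2/\sqrt m$.

For each multiset of $m$ groups, average $(u,A)$ over all its orderings. These averages form $\mathcal C_m$, which does not depend on $\pi$. The gap is convex in $(u,A)$, and the ordering of an i.i.d. sequence is uniform given its multiset. Hence the expected gap remains at most $2/\sqrt m$, and some multiset achieves this bound. There are $\binom{K+m-1}{m}$ multisets. ∎

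### A.2 Proof of Lemma 4.2 (Chaining of Certificates)

For each $\pi$ and $0\le j\le J$, fix $(u_j,A_j)\in\mathcal C_{4^j}$ with gap at most $s_j=2^{1-j}$. Put

$$
H_j=\log K+\sum_{i=0}^j\Big(1+\log\tbinom{K+4^i}{4^i}\Big).
$$

There are at most $e^{H_j-(j+1)}$ ways to choose a group and one certificate from each of the levels $0,\dots,j$.

**Step 1: entropy sums.** We claim that

$$
\sum_{j\le J}\sqrt{2^{-j}H_j/n}\le C\rho,\qquad \sum_{j\le J}H_j/n\le C\rho. \tag{5}
$$

The bound $\binom ab\le(ea/b)^b$ and geometric summation give

$$
H_j\le C4^j\log(eK/4^j)\ \text{ if }4^j\le K,\qquad
H_j\le CK\log^2(e4^j/K)\ \text{ if }4^j>K .
$$

Summing on both sides of $4^j=K$ yields $\sum_{j\ge0}\sqrt{2^{-j}H_j}\le CK^{1/4}$. This proves the first claim when $K\le n^{2/3}$.

Otherwise let $\Lambda=\log(eKn^{-2/3})=n\rho^3\ge1$. Then $4^J\le\rho^{-2}\le n^{2/3}<K$. Also $4^{-J}<4\rho^2=4\Lambda^{2/3}n^{-2/3}$, so $\log(eK/4^J)\le C\Lambda$. The first sum is therefore at most $C\sqrt{2^J\Lambda/n}\le C\rho$.

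The second sum is at most $2^J$ times the square of the first, which proves (5).

**Step 2: relative deviations.** Consider a class of functions with values in $[0,8]$ and Rademacher complexity at most $r$, on at least $n$ i.i.d. points. For $\theta\in(0,1]$ and $x\ge1$, with probability at least $1-e^{-x}$, every $h$ in the class satisfies

$$
|\hat Ph-Ph|\le\theta Ph+C\Big(r+\frac x{\theta n}\Big). \tag{6}
$$

To prove this, set $a=C_0\theta^{-1}(r+x/(\theta n))$ and $h'=ha/\max\{a,Ph\}$. The rescaled class has complexity at most $r$ and variances at most $8a$. By (F2), its deviations are at most $C(r+\sqrt{ax/n}+x/n)$. This is at most $\theta a$ when $C_0$ is large enough. Undoing the scaling gives $|\hat Ph-Ph|\le\theta\max\{a,Ph\}$, and (6) follows.

**Step 3: the chain.** Define

$$
M_{-1}=-4,\qquad M_j=\max_{0\le i\le j}A_i,\qquad M^\pi=M_J,\qquad U_j=M_j-M_{j-1}\in[0,8].
$$

Since $s_J<4\rho$, inequality (1) gives (2).

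Let $\theta_j=\min\{1/2,\sqrt{2^jH_j/n}\}$. This sequence is nondecreasing and at least $1/(2\sqrt n)$. By (F3), the class $\{U_j(f,\cdot):f\in\mathcal F\}$ has complexity at most $C(j+1)/\sqrt n$.

Apply (6) to this class with $\theta=\theta_j$ and $x=H_j+t$, for every level, every group and every choice of certificates up to that level. Apply it also, with the parameters of level $J$, to each possible residual $U_{J+1}=\ell(u_J,\cdot)-M_J(u_J,\cdot)$. The total failure probability is at most
$$e^{-t}\Big(\sum_{j\ge0}e^{-(j+1)}+e^{-1}\Big)\le e^{-t}.$$

On the complementary event, average the inequalities over groups with weights $\pi$. For all $\pi$, $f$ and $j\le J$,

$$
|\hat P_\pi U_j(f)-P_\pi U_j(f)|\le\theta_jP_\pi U_j(f)+\xi_j,\qquad
\xi_j=C\Big(\frac{j+1}{\sqrt n}+\frac{H_j+t}{\theta_jn}\Big). \tag{7}
$$

The same bound holds for $U_{J+1}$, with $\theta_{J+1}=\theta_J$ and $\xi_{J+1}=\xi_J$.

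Set $s_{-1}=6$. We have $H_j/(\theta_jn)\le2H_j/n+\sqrt{2^{-j}H_j/n}$ and $J+1\le C\log n$. Hence (5) gives

$$
\sum_{j=0}^{J+1}\xi_j\le Ct\bar\rho,\qquad\sum_{j=0}^{J+1}\theta_js_{j-1}\le C\rho. \tag{8}
$$

**Step 4: proof of (3).** Fix $\pi$ and $f$, and let $e_j=P_\pi M_j(f)-V(\pi)$. By (1) and $|V|\le2$, we have $e_j\ge-s_j$ for $-1\le j\le J$. Set $\theta_{-1}=0$. Inequality (7) and summation by parts give

$$
\begin{aligned}
\hat P_\pi M_J(f)-V(\pi)
&\ge e_{-1}+\sum_{j=0}^J(1-\theta_j)(e_j-e_{j-1})-\sum_{j=0}^J\xi_j\\
&=(1-\theta_J)e_J+\sum_{j=0}^J(\theta_j-\theta_{j-1})e_{j-1}-\sum_{j=0}^J\xi_j\\
&\ge\tfrac12e_J-s_J-\sum_{j=0}^J\theta_js_{j-1}-\sum_{j=0}^J\xi_j .
\end{aligned}
$$

Together with (8), this proves (3).

**Step 5: proof of (4).** At $f=u_J$ we have $\ell(u_J,\cdot)=-4+\sum_{j=0}^{J+1}U_j$. By (1), each summand satisfies

$$
P_\pi U_j\le R_\pi(u_J)-P_\pi M_{j-1}(u_J)\le s_J+s_{j-1}\le2s_{j-1}.
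$$

So (7) and (8) give $\hat V(\pi)\le\hat R_\pi(u_J)\le R_\pi(u_J)+Ct\bar\rho$. Since $R_\pi(u_J)\le V(\pi)+4\rho$, this proves (4).

**Step 6: smooth losses.** Here we take $M^\pi=A_J$ instead, and (2) still holds. Let $a_i(z)$ be the slope of $A_i(\cdot,z)$. The function $\ell-A_i$ is nonnegative and $\beta$-smooth on $\mathbb R^d$, so

$$
\|\nabla\ell(f,z)-a_i(z)\|^2\le2\beta\,(\ell-A_i)(f,z).
$$

By (1), $P_\pi(\ell-A_i)(u_j)\le s_i+s_j$. Set $A_{-1}=0$ and $a_{-1}=0$, and define

$$
Y_j=\big(a_j-a_{j-1},\ (A_j-A_{j-1})(u_j),\ (\ell-A_j)(u_j)\big)\in\mathbb R^{d+2}.
$$

These vectors are bounded by an absolute constant. The two preceding inequalities, used for $i\in\{j-1,j\}$, and $0\le\ell-A_i\le4$ give $P_\pi\|Y_j\|^2\le C(1+\beta)2^{-j}$ for $j\ge1$. For $j=0$ this follows from boundedness.

Apply (F2) to the unit linear functionals of $Y_j$, with the union bound of Step 3. Averaging over groups by Jensen's inequality shows that, with probability at least $1-e^{-t}$, for all $\pi$ and $j$,

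$$
\|(\hat P_\pi-P_\pi)Y_j\|\le C\sqrt{\frac{(1+\beta)2^{-j}(H_j+t)}n}+C\,\frac{H_j+t}n .
$$

Since $(A_j-A_{j-1})(f)=(A_j-A_{j-1})(u_j)+\langle a_j-a_{j-1},f-u_j\rangle$, summing over $j$ and using (5) yields

$$
\sup_f|(\hat P_\pi-P_\pi)A_J(f)|+|\hat R_\pi(u_J)-R_\pi(u_J)|\le Ct\sqrt{1+\beta}\,\rho .
$$

With (1) and (2), this gives (3) and (4) for $\bar\rho=\sqrt{1+\beta}\,\rho$. ∎

### A.3 Proof of Theorem 4.4(a) (Upper Bounds)

**Values.** Since $\ell\ge M^\pi$, inequalities (2) and (3) give $\hat V(\pi)\ge\min_f\hat P_\pi M^\pi(f)\ge V(\pi)-Ct\bar\rho$. The other direction is (4).

**Models.** Write $\mathbb E'$ for expectation over the randomness of Algorithm 1, given $S$. As $\pi$ varies, $M=M^\pi$ ranges over at most $e^{H_J}$ functions. Each is a maximum of $\kappa$ certificate functions, where $\kappa=J+1$ in general and $\kappa=1$ in the smooth case. In both cases $\kappa/\sqrt n\le C\bar\rho$. Put $D=\ell-M\in[0,4]$.

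*Step 1: the remainder.* Fix one such $M$ and one multiset $\mathbf m$ of $T$ groups. Given that $g_1,\dots,g_T$ has multiset $\mathbf m$, the law of the algorithm's randomness does not depend on $\pi$. Let

$$
W=\sum_{i\le T}\big[P_{g_i}D(f_i)-2D(f_i,z_i)\big],\qquad\bar W=\mathbb E'[W\mid\mathbf m].
$$

Fix the order of the groups and the indices of the sampled points, and let the data be random. Then $z_i$ is a draw from $P_{g_i}$ independent of the earlier draws. Since $e^{-x/4}\le1-x/8$ on $[0,4]$, successive conditioning gives $\mathbb Ee^{W/8}\le1$.

Now let $B=\lfloor n/T\rfloor$. Randomly permute each group's sample and cut out $B$ disjoint blocks of $T$ points. Draw a uniform ordering of $\mathbf m$. For each $b\le B$, run the algorithm with this ordering on the $b$-th blocks, obtaining $W_b$.

Given the permutations and the ordering, the $W_b$ are independent. Given $S$, each has mean $\bar W$. By Jensen's inequality,

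$$
\mathbb Ee^{B\bar W/8}\le\mathbb Ee^{\sum_bW_b/8}\le1 .
$$

There are at most $e^{2H_J}$ pairs $(M,\mathbf m)$, and $BT\ge n/2$. So with probability at least $1-e^{-t}$, every pair has $\bar W/T\le16(2H_J+t)/n\le Ct\rho$, by (5). Averaging over $\mathbf m$, and using that $g_i$ is independent of $f_i$, we get for every $\pi$

$$
\mathbb E'\frac1T\sum_iP_\pi D(f_i)\le2\,\mathbb E'\frac1T\sum_iD(f_i,z_i)+Ct\rho. \tag{9}
$$

*Step 2: the lower function.* This step holds for every data set. Condition on the group sequence, and suppose that $k$ points of group $g=g_i$ were used before step $i$. They form a uniform $k$-subset of that group's sample, and $z_i$ is uniform on the rest. If $k=0$, the rest is the whole sample. Otherwise

$$
\hat P_g-\hat P_{\mathrm{rest}}=\frac k{n_g-k}\big(\hat P_{\mathrm{used}}-\hat P_g\big).
$$

By (F4), symmetrization and (F3), the expectation of $\sup_f(\hat P_{\mathrm{used}}-\hat P_g)M(f)$ is at most $2\kappa/\sqrt k$. Since $k\le4n/5$, averaging over the group sequence gives

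$$
\mathbb E'\hat P_\pi M(f_i)\le\mathbb E'M(f_i,z_i)+10\kappa/\sqrt n. \tag{10}
$$

*Step 3: regret.* Let $f^\circ$ minimize $\hat R_\pi$. Given $S$, each $z_i$ has marginal law $\hat P_\pi$. Convexity, (F1) with comparator $f^\circ$, and (4) give

$$
\mathbb E'\frac1T\sum_i\ell(f_i,z_i)\le\hat V(\pi)+T^{-1/2}\le V(\pi)+Ct\bar\rho. \tag{11}
$$

Finally, convexity together with (3), (9) and (10) gives

$$
\begin{aligned}
\mathbb E'R_\pi(\tilde f_\pi)-V(\pi)
&\le\mathbb E'\frac1T\sum_i\big[P_\pi M(f_i)-V(\pi)+P_\pi D(f_i)\big]\\
&\le2\,\mathbb E'\frac1T\sum_i\big[M(f_i,z_i)+D(f_i,z_i)-V(\pi)\big]+Ct\bar\rho .
\end{aligned}
$$

Since $M+D=\ell$, inequality (11) bounds this by $Ct\bar\rho$, simultaneously for all $\pi$. Jensen's inequality transfers the bound to $\hat f_\pi$. Integrating over $t$ gives the bounds in expectation. ∎

### A.4 Proof of Corollary 5.1 (All Prices at Once)

Let $\zeta=\max_g\|\hat P_g\phi-P_g\phi\|$. By (F2) and a union bound, $\mathbb E\zeta\le C\min\{1,\sqrt{\log K/n}\}\le C\rho$.

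The true and empirical parity violations differ by at most $\zeta$ on $\mathcal F$, and both are positively homogeneous. Multiplication by $\tau/(\tau+\zeta)$ therefore maps each of the two feasible sets into the other. It moves points by at most $\zeta/\tau$. So the minima of $\hat R_\pi$ over the two sets differ by at most $\zeta/\tau$.

The set $\mathcal F_\tau$ is compact, convex and data-independent, and it contains $0$. Applying Theorem 4.4(a) to $\mathcal F$ and to $\mathcal F_\tau$ proves the uniform bound. For fixed $\pi$, use Remark 4.3 instead. ∎

### A.5 Proofs of Theorems 5.2 and 4.4(b) (Lower Bounds)

**Directions.** A random $m$-subset of an $N$-set meets a fixed $m$-subset in more than $m/2$ points with probability at most $2^m(m/N)^{m/2}$. Greedy selection therefore gives a family $\mathcal I$ of $m$-subsets with pairwise intersections at most $m/2$ and

$$
|\mathcal I|\ge\big(N/(4m)\big)^{m/2}. \tag{12}
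$$

Take the ground set $\{2,\dots,K\}$ and
$$m=\max\big\{1,\lfloor\min(K,\rho^{-2})/32\rfloor\big\}.$$
If $m=1$, let $\mathcal I$ consist of all singletons. In either case $L:=\log(1+|\mathcal I|/4)\ge cm\log(eK/m)$.

The unit vectors $w_I=\mathbf 1_I/\sqrt m$ satisfy $0\le\langle w_I,w_{I'}\rangle\le1/2$ for $I\ne I'$. Set

$$
p=\frac1{3\sqrt m},\qquad\eta=\min\Big\{p,\sqrt{\frac{pL}{2n}}\Big\},\qquad\delta=\frac\eta{200}.
$$

We check that $\delta\ge c\rho$. First, $p\ge\rho/3$. If $K\le n^{2/3}$, then $K\le\rho^{-2}$, so $m\ge cK$ and $pL/n\ge c\sqrt K/n=c\rho^2$. Otherwise $c\rho^{-2}\le m\le n^{2/3}$. Then $\log(eK/m)\ge n\rho^3$, and again $pL/n\ge c\rho^2$.

**Losses.** Models are pairs $(x,y)$ with $x\in\mathbb R^{K-1}$, $\|x\|\le1$ and $0\le y\le1$. Passing to $f=(x,y)/\sqrt2$ and dividing the loss by an absolute constant will give Assumption 3.2. This changes only constants.

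Let $\phi$ be $4\sqrt2\,\tau$ times the unit $y$-vector on group 1, and zero on the other groups. Then $\mathrm{DP}=2\tau y$, so a model is fair exactly when $y\le1/2$.

Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\min\{1,20s\}$ at $s\ge0$. Define

$$
\alpha_I^+=\langle w_I,x\rangle-0.94+0.02y,\qquad\alpha_I^-=\langle w_I,x\rangle-0.90-0.02y .
$$

On the model class, $\alpha_I^+\le\alpha_I^-\le\langle w_I,x\rangle-0.9$. For $Z\subseteq\mathcal I$, let $h_Z^\pm=\sum_{I\in Z}\psi(\alpha_I^\pm)$ there.

These functions have convex, $C$-Lipschitz and $C$-smooth extensions to $\mathbb R^K$, namely

$$
\psi\Big(\sqrt{1.0004}\cdot\mathrm{dist}\Big((x,y),\ \bigcap_{I\in Z}\{\alpha_I^\pm\le0\}\Big)\Big).
$$

This expression has the stated regularity because it is a multiple of a Moreau envelope of the distance to a convex set. To see that it agrees with $h_Z^\pm$, note that $\|w_I+w_{I'}\|\le\sqrt3<1.8$. A model therefore violates at most one of the constraints. Projecting onto that constraint violates no other, because the constraint normals have nonnegative inner products.

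Each group $g\ge2$ has the deterministic loss $-x_g-\delta y$. An observation from group 1 is a random set $Z\subseteq\mathcal I$, with loss

$$
h_Z^++p\,h_{\mathcal I}^--\delta y .
$$

Under the null, $Z$ contains each element independently with probability $p$. Under alternative $I$, the probability of the one element $I$ is raised to $p+\eta$.

**The null.** Since $\psi'(\alpha_I^+)\le\psi'(\alpha_I^-)$, we have $\partial_yR_\pi\le-\delta$ for every $\pi$. So the excess risk of $(x,y)$ is at least $\delta(1-y)$. In particular $\Delta(\pi)\ge\delta/2=:\varepsilon$.

**The alternatives.** Let $\pi^I$ put weight $1/2$ on group 1 and weight $1/(2m)$ on each group in $I$. Under alternative $I$,

$$
R_{\pi^I}(x,y)=-\frac{\langle w_I,x\rangle}{2\sqrt m}+\frac{(p+\eta)\psi(\alpha_I^+)+p\,\psi(\alpha_I^-)}2
+\frac p2\sum_{I'\ne I}\big[\psi(\alpha_{I'}^+)+\psi(\alpha_{I'}^-)\big]-\delta y .
$$

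Because $2p+\eta\le m^{-1/2}$, the first two terms together are nonincreasing in $\langle w_I,x\rangle$. The sum over $I'$ is nonnegative and vanishes at $x=w_I$. So $x=w_I$ is optimal for every $y$.

At $x=w_I$ we have $\alpha_I^\pm\ge0.06$, hence $\psi'=1$ and $\partial_yR_{\pi^I}=0.01\eta-\delta=\delta$. The fair model $(w_I,0)$ is therefore optimal, and $\Delta(\pi^I)=0$. The excess risk of any $(x,y)$ is at least $\delta y$.

**Indistinguishability.** Under the null, the likelihood ratios of the alternatives are independent with mean 1. Each has second moment
$$\Big(1+\frac{\eta^2}{p(1-p)}\Big)^n\le e^{2n\eta^2/p}\le1+\frac{|\mathcal I|}4.$$
Their average thus has variance at most $1/4$. So the uniform mixture of the alternatives is within total variation distance $1/4$ of the null. This proves Theorem 5.2.

**Theorem 4.4(b).** Given a learner, reject the null if some $f_{\pi^I}$ has $y\le1/2$. Whenever this test errs, the learner's largest excess risk is at least $\delta/2$.

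For estimation, let $V_0$ be the value function under the null. The calculation for the alternatives, with $p$ in place of $p+\eta$, shows that under the null $x=w_I$ is still optimal for $\pi^I$ and the slope in $y$ is $-\delta$. Raising the probability cannot decrease the risk of $(w_I,0)$. Hence $V(\pi^I)\ge V_0(\pi^I)+\delta$ under alternative $I$. Reject if the estimate exceeds $V_0(\pi^I)+\delta/2$ at some $\pi^I$. Whenever this test errs, the largest estimation error is at least $\delta/2$.

Each test errs with probability at least $3/8$ on some instance. Both lower bounds follow. ∎

**Remark 5.3.** For $K<4$ the claim follows directly from Theorem 5.2. Otherwise let $k=\lfloor K/2\rfloor$. Use the construction for $K-k+1$ groups, and replace group 1 by $k$ copies.

Suppose an adaptive test draws at most $kn/8$ points in total. Under the null, Markov's inequality gives a copy that is sampled more than $n$ times with probability at most $1/8$. Plant the alternatives in that copy, and make the test reject as soon as it requests an $(n+1)$-st point there. This raises the type I error by at most $1/8$ and does not raise the type II error. By Theorem 5.2, the errors of the original test sum to at least $5/8$. ∎

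### A.6 Proof of Proposition 6.1 (Shrinkage Reweighting)

Apply (12) with $m=n$ and $N=16n$, so that $|\mathcal I|\ge2^n$. Models are triples $(x,y,v)$ with $x$ in the unit ball of $\mathbb R^N$ and $y,v\in[0,1]$. As before, constant rescaling gives Assumption 3.2.

Let $a=n^{-1/4}$. For each $i\le N$ there are two deterministic groups $(i,\pm)$, with losses $\pm x_i-ay+v/2$. An observation from group 1 is a uniformly random subset $Z\subseteq\mathcal I$, with loss

$$
\max\Big\{0,\ \max_{I\in Z}\Big(\langle w_I,x\rangle-\frac{\langle\mathbf 1,x\rangle}{2\sqrt n}\Big)\Big\}-ay-v .
$$

With probability at least $1-(1-2^{-n})^{2^n}\ge1-1/e$, some $I$ lies in none of the $n$ observed sets. Let $\pi$ put weight $1/2$ on group 1 and weight $1/(2n)$ on each group $(i,-)$ with $i\in I$.

The training objective and the risk both separate over $x$, $y$ and $v$. It therefore suffices to find a large excess risk in one block. There are three cases.

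1. **$\gamma\ge1/2$.** Group 1 has training weight at most $1/3$, so the training coefficient of $v$ is nonnegative and $\hat v=0$. The target coefficient is $-1/4$, so the excess risk is at least $1/4$.

2. **$\mu\ge2a$.** Then $\hat y=a/\mu\le1/2$, so the excess risk is at least $a/2$.

3. **$\gamma<1/2$ and $\mu<2a$.** The paired groups cancel in the $x$-block under the uniform mixture $\pi^{\mathrm{tr}}$. The training objective in $x$ is thus a nonnegative hinge term plus
$$-\frac{1-\gamma}{2\sqrt n}\langle w_I,x\rangle+\frac\mu2\|x\|^2 .$$
This quadratic is minimized over the ball at $rw_I$, where
$$r=\min\Big\{1,\frac{1-\gamma}{2\mu\sqrt n}\Big\}\ge\frac{n^{-1/4}}8 .$$
The empirical hinge term vanishes there, because $I$ was not observed and $\langle w_{I'},w_I\rangle\le1/2$ for $I'\ne I$. So $\hat x=rw_I$. Its true risk in this block is $r/8-r/(2\sqrt n)\ge r/16$, while $x=0$ has risk zero.

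In every case the excess risk is at least $c\,n^{-1/4}$. ∎
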